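# Tight Look-Ahead Bounds for Randomized On-Line Set-Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line set-covering in which every element of an unknown instance eventually arrives, and each arrival discloses the element–set incidence graph up to distance $r$. Radii 1 and 2 are the two models of Ausiello, Bourgeois, Giannakos and Paschos. We study larger radii for randomized algorithms that have unlimited running time, know a bound $n$ on the number of elements, and face an oblivious adversary. On unweighted instances, the best competitive ratio is $\Theta(n^{1/3})$ for $r=3$ but $O(\log^3 n)$ for $r=4$, however many sets there are. For large $r$ it is, up to constant factors, the logarithm of $n$ iterated $\log_2 r\pm O(1)$ times. Our main result is that, for $1/\log n\leqslant\epsilon\leqslant 1$, the radius necessary and sufficient for ratio $1+\epsilon$ is $\Theta(2^{\log^* n}/\epsilon)$. The upper bound also holds with weights. For fixed $\epsilon$, a radius of the same order lets a deterministic polynomial-time algorithm achieve ratio $(1+\epsilon)(1+\ln\Delta)$, where $\Delta$ is a known bound on the set sizes.

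*Key words:* on-line algorithm, set-covering, look-ahead, locality, competitive ratio

## 1. Introduction

A librarian must provide each journal as soon as a reader asks for it. Journals are sold in bundles, and every journal on the market will be requested sooner or later. Before buying, she can make inquiries. A first round tells her which bundles contain the requested title. A second tells her what else they contain, a third tells her which bundles contain those other titles, and so on. How many rounds does she need in order to spend almost as little as someone who knows the whole market?

Ausiello, Bourgeois, Giannakos and Paschos [3] analyzed the first two rounds. With $n$ titles, the best deterministic competitive ratios are $\Theta(n)$ and $\Theta(\sqrt n)$. One might guess that $r$ rounds give $n^{1/r}$, so that about $\log n$ rounds are needed for a constant ratio.

We show that this guess is right for three rounds and wrong from the fourth on. Suppose that the librarian may toss coins, has unlimited computing time and knows a bound $n$ on the number of titles, and that the requests are fixed in advance. Then $\Theta(2^{\log^* n}/\epsilon)$ rounds are necessary and sufficient for expected ratio $1+\epsilon$, whenever $1/\log n\leqslant\epsilon\leqslant1$.

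## 2. Preliminaries and Related Work

An instance consists of a ground set $C$ and a family $\mathcal S$ of $m$ subsets whose union is $C$. Each set has a name and a weight $w(S)\geqslant0$, which is disclosed with the name. In an *unweighted* instance all weights are 1. For $U\subseteq C$, let $\mathrm{opt}(U)$ be the least weight of a subfamily covering $U$. We fix an optimum cover $\mathcal S^*$ of $C$ and call its weight $k^*$.

Two elements are *adjacent* if some set contains both. Distances between elements refer to this adjacency, and $\Gamma_h(U)$ is the set of elements within distance $h$ of $U$.

All elements arrive, one at a time. Each must be covered on arrival, and a set once taken is kept. For $h\geqslant0$ we define two models.

- In $\mathcal M_{2h+1}$, the arrival of $\sigma$ discloses the elements of $\Gamma_h(\sigma)$ and, for each of them, the names of the sets containing it. These elements are then called *exposed*.
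- In $\mathcal M_{2h+2}$, the contents of those sets are disclosed as well.

Thus $\mathcal M_r$ shows a ball of radius $r$ in the incidence graph, and $\mathcal M_1,\mathcal M_2$ are the models of [3]. We number the elements $1,2,\dots$ in order of first exposure, breaking ties by a fixed rule, and write $v(x)$ for the number of $x$.

The instance and the arrival order are chosen before the algorithm tosses its coins. The *competitive ratio* is the worst-case quotient of the expected weight taken by $k^*$. We write $\rho_r(n)$ for the best ratio in $\mathcal M_r$ on unweighted instances with at most $n$ elements. Algorithms may know $n$, and running time is unrestricted unless stated otherwise.

Logarithms are binary. We write $\log^{(i)}$ for the $i$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*n$ for the least $i$ with $\log^{(i)}n=1$. The $i$-fold iterate of $x\mapsto2^x$ is $\mathrm{tow}_i$. A positive integer has *level* $i$ if it is an odd multiple of $2^i$. An interval $J$ of positive integers has a unique member of highest level, its *pivot*. If the pivot $p$ has level $i$, then $J\subseteq(p-2^i,p+2^i)$. For fixed $i$, these open intervals are disjoint.

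Without look-ahead, ratio $O(\log m\log n)$ is achievable deterministically when a set system is known in advance and only some of its elements arrive [2]. With randomization it is achievable from names alone [6]. Levin [16] showed that this bound is tight up to lower-order factors, even with unlimited computation. Random arrival order allows $O(\log(mn))$ [14]. Our upper bounds hold for every order and do not depend on $m$.

Up to a shift of the radius by one, $\mathcal M_r$ is the online-LOCAL model of Akbari et al. [1] on the incidence graph. To our knowledge, all earlier general methods that give ratio $1+\epsilon$ in this model need at least logarithmic radius. They are the ball-growing method of Ghaffari, Kuhn and Maus [13] and the distributed algorithms of Chang and Li [8]. For distributed algorithms, radius $\Omega(\log n/\epsilon)$ is necessary [8], and even a polylogarithmic ratio requires radius $\Omega(\sqrt{\log n/\log\log n})$ [15].

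The function $2^{\log^*n}$ is known from differential privacy. Beimel, Nissim and Stemmer [4] and Bun et al. [7] developed recursions that select a point in the range of a data set by shrinking the domain logarithmically. Cohen et al. [10] proved bounds of $\tilde\Theta(2^{\log^*})$ for private quasi-concave optimization through such an interior point problem. Our notion of closeness, and the recursions in Lemmas 2 and 4, adapt ideas from this line of work. We need different guarantees, so we prove these lemmas in full. What is new is the two-way link between that selection problem and on-line covering.

Section 3 treats radii 3 and 4. Section 4 contains the main lower and upper bounds, and Section 5 discusses extensions and open questions.

## 3. Bounds for Models $\mathcal M_3$ and $\mathcal M_4$

The two results of this section show that radius 4 is the first at which the ratio ceases to be polynomial.

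**Proposition 1** *We have $\rho_3(n)=\Theta(n^{1/3})$, and the upper bound is attained deterministically.*

**Proof.** When an uncovered element $\sigma$ arrives and $\mathrm{opt}(\Gamma_1(\sigma))\leqslant n^{1/3}$, take an optimum cover of $\Gamma_1(\sigma)$. The arrivals treated in this way are pairwise non-adjacent, so there are at most $k^*$ of them. If the inequality ever fails, then $k^*>n^{1/3}$. From that moment on, run `TAKE-LARGEST-ON-FUTURE-ITEMS` on the uncovered elements. That algorithm takes at most $2\sqrt{nk^*}$ sets [3, proof of Proposition 3], which is at most $2n^{1/3}k^*$. The ratio is thus at most $3n^{1/3}$.

For the lower bound, fix $N\geqslant2$ and write $[N]=\{1,\dots,N\}$. Take the elements $(t,i,c)\in[N]^3$, where $t$ is called the *block*. Draw independent uniform maps $X_1,\dots,X_N:[N]\to[N]$. For any sequence $A=(A_1,\dots,A_N)$ of such maps, let $\lambda(A)$ be the first $t$ for which $A_t$ and $X_t$ agree somewhere, or $N$ if there is none. Create the set

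$$S_A=\{(t,i,A_t(i)):t\leqslant\lambda(A),\ i\in[N]\}.$$

To make these sets distinct, add $N^2\lceil\log N\rceil$ tag elements, and put into $S_A$ the tags given by a binary code of $A$. One more set consists of all tags. There are at most $2N^3$ elements.

The $N^2$ *requests* $(t,i,X_t(i))$ arrive first, in lexicographic order. The $N-1$ sequences $A_t=X_t+c \pmod N$, for $1\leqslant c<N$, cover all other triples. The requests of block $t$ are covered by the sequence with $A_t=X_t$ and $A_s=X_s+1 \pmod N$ for $s\neq t$. Hence $k^*\leqslant2N$.

A set containing a request of block $t$ has $\lambda(A)=t$. So this request exposes only tags and elements of blocks up to $t$. The sets containing such elements are determined by $X_1,\dots,X_{t-1}$. The algorithm therefore learns nothing about future requests.

Consider a set at the moment it is taken. After the first current or future request that it contains, it can contain only requests of the same block, each with probability $1/N$. It thus covers at most two current or future requests in expectation. The algorithm takes at least $N^2/2$ sets in expectation, and its ratio is at least $N/4$. ■

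In $\mathcal M_4$ the algorithm also sees which unexposed elements a set contains, and these elements can stand in for the sets. The next proof combines this observation with dyadic grouping [5] and the multiplicative updates of [2,6].

**Proposition 2** *We have $\rho_4(n)=O(\log^3n)$.*

**Proof.** When $x$ arrives, compute the pivot $p(x)$ of the interval from $v(x)$ to $\max\{v(y):y\in\Gamma_1(x)\}$. We treat each of the at most $1+\log n$ levels separately. Fix a level $i$, let $p$ range over the integers of level $i$ in $[n]$, and put $P_p=\{x:p-2^i<v(x)\leqslant p\}$.

There is an *account* for each element and one for each $p$. Account $a$ has a budget $\beta_a$, initially $1/n$. Budgets only grow and are never consumed. A budget vector is *sufficient for $p$* if $P_p$ has a fractional cover $y^p$ whose values can be charged to accounts without exceeding any budget. The value $y^p_S$ may be split among account $p$ and the accounts of the elements $z\in S$ with $v(z)>p$.

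The sufficient vectors form an upward-closed polyhedron $K_p$. The algorithm knows $K_p$ once $p$ elements are exposed. At that time it repeats the following step while $\beta\notin K_p$. It finds a vector $\gamma\geqslant0$, supported on known accounts, with $\max_a\gamma_a=1$ and $\gamma\cdot\beta<\gamma\cdot\beta'$ for all $\beta'\in K_p$. It then multiplies each $\beta_a$ by $1+\gamma_a$. When the loop ends, it fixes $y^p$ and its charges.

To bound the budgets, define a vector $\beta^*$. For each $S\in\mathcal S^*$, let $z_S$ be its element with the largest number. Add 1 to account $z_S$, and also to account $p$ if $z_S\in P_p$. The total is at most $2k^*$. If $S$ meets $P_p$, then $v(z_S)>p$ or $z_S\in P_p$. Hence $\beta^*\in K_p$ for every $p$.

One step increases $\Sigma=\sum_a\beta_a$ by

$$\gamma\cdot\beta<\gamma\cdot\beta^*\leqslant\sum_a\beta_a^*\log(1+\gamma_a).$$

The right side is the increase of $\sum_a\beta_a^*\log(n\beta_a)$, which starts at 0. Initially $\Sigma\leqslant2$, so at all times $\Sigma\leqslant2+2k^*\log(n\Sigma)$. Since $k^*\leqslant n$, we get $\Sigma=O(k^*\log n)$. Each step adds at least $1/n$ to $\Sigma$, so the loops terminate.

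When an element $x$ with $p(x)=p$ arrives, *activate* the pairs $(p,S)$ with $x\in S$. All elements of such a set have numbers below $p+2^i$. If $y_S^p$ was charged to an element $z$, then $p<v(z)<p+2^i$, and this determines $p$. So each account pays for the activated pairs of at most one $p$, and the activated values sum to at most $\Sigma$.

When $(p,S)$ is first activated, take $S$ independently with probability $\min\{1,y_S^p\ln n\}$. Since $x\in P_p$, it remains uncovered with probability at most $1/n$. In that case take any set containing it. Summing over all levels gives expected cost $O(k^*\log^3n)$. ■

## 4. Model $\mathcal M_r$

Both bounds of this section use one notion. A *profile* of length $R$ is a nondecreasing sequence $\tau=(\tau_1,\dots,\tau_R)$ of positive integers. It should be read as the times at which larger and larger balls around an element become known. Two profiles of length $R$ are *close* if

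$$\tau_i\leqslant\tau'_{i+1}\quad\text{and}\quad\tau'_i\leqslant\tau_{i+1}\qquad(1\leqslant i<R).$$

Equivalently, for every $t$, their numbers of entries not exceeding $t$ differ by at most one.

### 4.1. *Lower bound in model $\mathcal M_r$*

**Theorem 1**

*(i) For all $r\geqslant2$ and all $n$, we have $\rho_r(n)\geqslant\frac1{13}\sqrt{\log^{(\lceil\log r\rceil)}n}$.*

*(ii) If $n$ is large enough, $1/\log n\leqslant\epsilon\leqslant1/8$ and $r\leqslant2^{\log^*n-10}/\epsilon$, then $\rho_r(n)>1+\epsilon$.*

The hard instances are built from schedules. A *schedule* of length $R$ and horizon $T$ has a finite set $E$ of jobs and a finite set $Z$ of machines. Job $e$ has a profile $\tau(e)$ of length $R$ with entries in $[T]$. It is *alive* from time $a_e=\tau_1(e)$ to time $b_e=\tau_R(e)$, inclusive. For each time $p$, an injection $\alpha_p$ assigns the jobs alive at $p$ to machines. Jobs may change machines, subject to one rule: any two jobs that use the same machine, at whatever times, must have close profiles.

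**Lemma 1** *Given such a schedule and an integer $Q\geqslant2$, every $n\geqslant|E|^2Q^{2T+1}$ satisfies*

$$\rho_{2R}(n)\geqslant\frac{Q-1}{Q+1}\cdot\frac{|E|}{|Z|}.$$

**Proof.** Let $X$ consist of the pairs $(e,\eta)$, where $e$ is a job and $\eta\in[Q]^{b_e}$ is a word. Put $W=Q|X|$ and $C=X\times[W]$, so that $|C|\leqslant|E|^2Q^{2T+1}$. Write $\mathrm{lcp}$ for the length of the longest common prefix of two words. Draw a uniform word $\omega\in[Q]^T$. There are two kinds of sets.

- For $z\in Z$, $\xi\in[Q]^T$ and $c\in[W]$, the *main set* $S(z,\xi,c)$ consists of the elements $(e,\eta,c)$ such that $p=\mathrm{lcp}(\eta,\xi)$ satisfies $p\geqslant a_e$ and $\alpha_p(e)=z$.
- For each $(e,\eta)$ with $\mathrm{lcp}(\eta,\omega)<a_e$, there is a *side set* $\{(e,\eta)\}\times[W]$.

The main sets do not depend on $\omega$, and repeated or empty ones may be deleted. The side sets and the sets $S(z,\omega,c)$ together cover $C$. Hence

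$$k^*\leqslant W|Z|+|X|\leqslant(1+1/Q)\,W|Z|.\tag{1}$$

In stage $t=1,\dots,T$, the *requests* $(e,\omega_1\cdots\omega_t,c)$ with $b_e=t$ arrive, in a fixed order of the pairs $(e,c)$. All other elements arrive afterwards. There are $W|E|$ requests, and no side set contains one.

Adjacent elements belong to the same job or to jobs that share a machine, so their jobs have close profiles. A request of job $e$ in stage $t$ exposes the elements within distance $R-1$. If one of them belongs to job $e'$, then applying closeness along a shortest path gives

$$a_{e'}=\tau_1(e')\leqslant\tau_R(e)=t.$$

Whether this element lies in a side set is therefore determined by $\omega_1\cdots\omega_t$. By induction on the distance, everything disclosed through stage $t$ is a function of $\omega_1\cdots\omega_t$.

Suppose $S(z,\xi,c)$ is taken in stage $t$, and let $\lambda=\mathrm{lcp}(\xi,\omega)$. It contains a request of a job $e$ with $b_e\geqslant t$ only if $\alpha_p(e)=z$ for $p=\min\{\lambda,b_e\}$. As $\alpha_p$ is injective, $p$ determines $e$. Moreover, $p=\lambda$ or $t\leqslant p<\lambda$. So the set contains at most $1+\max\{0,\lambda-t\}$ requests of stages $t$ and later. Given $\omega_1\cdots\omega_t$ and the algorithm's coins, this quantity has expectation at most

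$$1+\sum_{i\geqslant1}Q^{-i}=\frac Q{Q-1}.$$

Every request is covered by a set taken in its own stage or earlier. The expected number of sets taken is thus at least $(1-1/Q)W|E|$. Some value of $\omega$ attains this average, and (1) completes the proof. ■

We now need long schedules with few machines per job. Call a schedule *simple* if, for each machine, either it has at most two users or all its users have the same profile.

**Lemma 2** *From a schedule of length $R$ and horizon $T$, and an integer $B\geqslant2$, one obtains a schedule of length $2R$ and horizon $B^T$ with*

$$|E'|=B^T|E|,\qquad\frac{|Z'|}{|E'|}=\frac{|Z|}{|E|}+\frac1B.$$

*If the first schedule is simple, so is the second.*

**Proof.** For $0\leqslant\ell\leqslant T$, cut $[B^T]$ into consecutive intervals of length $B^\ell$. Let $I_\ell(u)=[l_\ell(u),r_\ell(u)]$ be the one containing $u$. The new jobs are the pairs $(e,u)\in E\times[B^T]$. With $\tau=\tau(e)$, the profile of $(e,u)$ is

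$$\big(l_{\tau_R}(u),\dots,l_{\tau_1}(u),\ r_{\tau_1}(u),\dots,r_{\tau_R}(u)\big).$$

As $\ell$ grows, $l_\ell(u)$ does not increase and $r_\ell(u)$ does not decrease, and $u$ lies between them. Hence, if $e$ and $e'$ have close profiles, so do $(e,u)$ and $(e',u)$. The same holds for equal profiles.

Put $(e,u)$ and $(e,u')$ in the same *group* if $I_{a_e}(u)=I_{a_e}(u')$ and $u\equiv u'\pmod{B^{a_e-1}}$. Each group consists of $B$ jobs with equal profiles. The new machines are the pairs $(z,u)\in Z\times[B^T]$, together with one spare machine per group. This gives the stated counts.

At time $p$, let $\ell$ be least with $p\in I_\ell(u)$. Job $(e,u)$ is alive exactly when $\ell\leqslant b_e$, and we assign it as follows.

- If $a_e\leqslant\ell\leqslant b_e$, it uses machine $(\alpha_\ell(e),u)$. There is no collision, because $\ell$ depends only on $p$ and $u$.
- If $\ell<a_e$, it uses the spare machine of its group. In this case $u\in I_{a_e-1}(p)$, which holds for at most one member of the group.

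Every user of machine $(z,u)$ has the form $(e,u)$, where $e$ uses $z$. The closeness rule and simplicity are therefore preserved. ■

For example, take two jobs with profiles $(1)$ and $(2)$ on one machine $z$, and let $B=2$. The new jobs with $u=1$ have profiles $(1,2)$ and $(1,4)$. Machine $(z,1)$ serves the first at time 2 and the second at times 3 and 4. For the rest of their lives, both use spare machines.

To obtain the factor $1/\epsilon$ we subdivide machines, much as edges are subdivided in the distributed lower bound of [12].

**Lemma 3** *From a simple schedule of length $R$ with $|Z|\leqslant\frac34|E|$, and an integer $L\geqslant1$, one obtains a schedule of length $LR$ and the same horizon, with $|E'|\leqslant L|E|$ and $|Z'|/|E'|\leqslant1-1/(4L)$.*

**Proof.** Repeat every entry of every profile $L$ times. Only machines with two users $e,e'$ of different profiles need attention. Replace such a machine by $z_1,\dots,z_L$. Put $e_0=e$ and $e_L=e'$, and add jobs $e_1,\dots,e_{L-1}$. The profile of $e_i$ is the sorted union of $L-i$ copies of the original $\tau(e)$ and $i$ copies of the original $\tau(e')$. By the counting form of closeness, $e_{i-1}$ and $e_i$ have close profiles. Only these two jobs will use $z_i$.

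When the old machine serves $e'$, put each alive $e_i$ with $1\leqslant i\leqslant L$ on $z_i$. At other times, put each alive $e_i$ with $1\leqslant i<L$ on $z_{i+1}$, and put $e$ on $z_1$ if the old machine serves $e$.

We added equally many jobs and machines, so $|E'|-|Z'|\geqslant|E|/4$. Also $|E'|\leqslant|E|+(L-1)|Z|\leqslant L|E|$. ■

**Proof of Theorem 1.** For $N\geqslant2$, start with $N$ jobs with profiles $(1),\dots,(N)$ on a single machine. This is a schedule of length 1 and horizon $T_0=N$, and it is simple if $N=2$. Apply Lemma 2 $j$ times, with $B=4T_i$ when the horizon is $T_i$.

Then $T_{i+1}=(4T_i)^{T_i}\geqslant T_i^2\geqslant2T_i$, and $\log(8T_{i+1}^2)=3+2T_i\log(4T_i)\leqslant8T_i^2$. The resulting schedule has length $2^j$. With $T=T_j$, it satisfies

$$\frac{|Z|}{|E|}\leqslant\frac3{2N},\qquad|E|=T_0\cdots T_j\leqslant T^2,\qquad8T^2\leqslant\mathrm{tow}_j(8N^2).\tag{2}$$

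(i) Put $j=\lceil\log r\rceil-1$ and $x=\log^{(j+1)}n$. If $x<32$, the claimed bound is below 1. Otherwise let $N=\lfloor\sqrt{x/8}\rfloor\geqslant\frac23\sqrt{x/8}$, and take $Q=3$. By (2),

$$|E|^23^{2T+1}\leqslant2^{8T^2}\leqslant\mathrm{tow}_{j+1}(8N^2)\leqslant n.$$

Since $r\leqslant2^{j+1}$, Lemma 1 gives $\rho_r(n)\geqslant N/3\geqslant\sqrt x/13$.

(ii) Take $N=2$, $j=\log^*n-7$ and $L=\lfloor1/(8\epsilon)\rfloor\geqslant1/(16\epsilon)$. Then $r\leqslant2^{j+1}L$ and $\mathrm{tow}_j(32)\leqslant\mathrm{tow}_{j+4}(1)\leqslant\log\log n$. Apply Lemma 3, and then Lemma 1 with $Q=16L-1$. The number of elements required is at most

$$L^2T^4(16L)^{2T+1}\leqslant(16L)^{8T^2}\leqslant(2\log n)^{\log\log n}\leqslant n.$$

Consequently

$$\rho_r(n)\geqslant\frac{16L-2}{16L}\cdot\frac{4L}{4L-1}=1+\frac1{8L-2}>1+\epsilon.\qquad\blacksquare$$

### 4.2. *Algorithm* `TAKE-FROM-SNAPSHOT`

Call $C_p=\{x:v(x)\leqslant p\}$ the $p$-th *snapshot*. Once $p$ elements are exposed, the algorithm knows how every set meets $C_p$. It can then compute an optimum cover $\mathcal F_p$ of $C_p$, which it never changes. Each arrival will be served from one of these covers. The difficulty is to make nearby elements choose the same snapshot, although they arrive at different times.

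A *selector* of length $R$ is a random function $f$ that maps every profile $\tau$ of length $R$ to an integer in $[\tau_1,\tau_R]$. Its *spread* $D_f(T)$ is the maximum of $\mathbf E|f(\mathcal K)|$ over all families $\mathcal K$ of pairwise close profiles with entries in $[T]$.

Algorithm `TAKE-FROM-SNAPSHOT` draws $f$ once, at the start. When $x$ arrives, it does the following.

1. It forms the profile $\tau_i(x)=\max\{v(y):y\in\Gamma_{3(i-1)}(x)\}$, for $i=1,\dots,R$.
2. It computes $p=f(\tau(x))$.
3. If $x$ is uncovered, it takes a set of $\mathcal F_p$ containing $x$.

Step 1 is possible in $\mathcal M_{6R-5}$. The snapshot $C_p$ contains $x$ because $p\geqslant\tau_1(x)=v(x)$. It is already known because $p\leqslant\tau_R(x)$.

**Proposition 3** *In $\mathcal M_{6R-5}$, `TAKE-FROM-SNAPSHOT` has competitive ratio at most $D_f(n)$ on weighted instances with at most $n$ elements.*

**Proof.** Let $U\subseteq C_p$. The sets of $\mathcal F_p$ that meet $U$ lie inside $\Gamma_1(U)$. Replacing them by an optimum cover of $\Gamma_1(U)$ leaves $C_p$ covered. Since $\mathcal F_p$ is optimum,

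$$\sum_{S\in\mathcal F_p:\ S\cap U\neq\emptyset}w(S)\leqslant\mathrm{opt}(\Gamma_1(U)).\tag{3}$$

Let $U_p$ be the set of elements that choose $p$. The sets of $\mathcal S^*$ that meet $\Gamma_1(U_p)$ cover it. So the algorithm pays at most

$$\sum_p\mathrm{opt}(\Gamma_1(U_p))\leqslant\sum_{S\in\mathcal S^*}w(S)\,\big|\{p:U_p\cap\Gamma_1(S)\neq\emptyset\}\big|.\tag{4}$$

Any two elements $x,x'$ of $\Gamma_1(S)$ are within distance 3. Thus $\Gamma_{3(i-1)}(x)\subseteq\Gamma_{3i}(x')$, and their profiles are close. The profiles do not depend on $f$, so each cardinality in (4) has expectation at most $D_f(n)$. ■

This already gives a simple bound. Let $R=2$, and let $f(\tau)$ be the pivot of $[\tau_1,\tau_2]$. The intervals of pairwise close profiles have a common point, so they have at most one pivot of each level. We obtain a deterministic algorithm of ratio $1+\log n$ in $\mathcal M_7$. Longer selectors do much better.

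**Theorem 2** *Let $j\geqslant0$ and $M\geqslant1$ be integers, and let $r\geqslant150\cdot2^jM$. With a suitable selector, `TAKE-FROM-SNAPSHOT` runs in $\mathcal M_r$ and has competitive ratio at most*

$$e^{2/M}\left(1+\frac{4\log^{(j)}n}{M}\right)$$

*on weighted instances with at most $n$ elements.*

The proof iterates the following lemma, which is the algorithmic counterpart of Lemma 2.

**Lemma 4** *From a selector $f$ of length $R$ and an integer $M\geqslant1$, one obtains a selector $f'$ of length $2R+4M$ such that, for all $T$,*

$$D_{f'}(T)\leqslant(1+1/M)\,D_f(1+\lfloor\log T\rfloor).$$

**Proof.** Put $H=R+2M$. A profile $\tau$ of length $2H$ defines nested intervals

$$J_i(\tau)=[\tau_{H+1-i},\tau_{H+i}],\qquad1\leqslant i\leqslant H.$$

Let $g_i$ be one plus the level of the pivot of $J_i$. Then $G(\tau)=(g_{M+1},\dots,g_{M+R})$ is a profile of length $R$. Put $\ell=f(G(\tau))$ and $q=2^{\ell-1}$. Since $g_{M+1}\leqslant\ell\leqslant g_{M+R}$, we have two facts.

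- (a) $J_{M+1}$ contains at most one multiple of $q$, because it contains no multiple of $2q$.
- (b) $J_{M+R}$ contains at least one multiple of $q$.

Choose an integer $s\in J_1$, and let $a=q\lfloor s/q\rfloor$ and $b=a+q$. Let $i_a$ be the least $i$ with $a\in J_i$, or $H+1$ if there is none. Define $i_b$ likewise. The selector $f'$ uses one additional random value $\theta$, uniform in $\{-M,\dots,M-1\}$, independent of $f$ and common to all profiles. Set

$$f'(\tau)=\begin{cases}a&\text{if }i_a-i_b\leqslant\theta,\\ b&\text{otherwise.}\end{cases}$$

If the two indices differ by at least $M$, this rule picks the candidate with the smaller index.

*The result does not depend on $s$.* If $J_1$ contains no multiple of $q$, then $a$ and $b$ do not depend on $s$. If it contains one, that multiple is $a$ or $b$ and has index 1. By (a), the other candidate has index at least $M+2$. So the multiple in $J_1$ is selected.

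*The result lies in $J_H=[\tau_1,\tau_{2H}]$.* The interval $J_{M+R}$ contains $s$, so by (b) it contains $a$ or $b$. The smaller index is thus at most $H-M$, and a candidate of index $H+1$ is never selected.

*The spread.* Let $\mathcal K$ be a family of pairwise close profiles with entries in $[T]$. For $\tau,\tau'\in\mathcal K$ and $i<H$,

$$J_i(\tau)\subseteq J_{i+1}(\tau').\tag{5}$$

Hence the profiles $G(\tau)$ are pairwise close, and their entries are at most $1+\lfloor\log T\rfloor$. The expected number of distinct values of $\ell$ is at most $D_f(1+\lfloor\log T\rfloor)$.

The point $s=\max_{\tau\in\mathcal K}\tau_H$ lies in every $J_1(\tau)$, so we may use it for the whole family. Fix $f$ and one value of $\ell$. All profiles giving this value share the candidates $a$ and $b$. By (5), each of $i_a$ and $i_b$ varies by at most one among them, so $i_a-i_b$ varies by at most two. Both candidates are therefore selected for at most two of the $2M$ values of $\theta$. Each value of $\ell$ thus contributes at most $1+1/M$ outputs in expectation. ■

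**Proof of Theorem 2.** Start with the selector of length $M$ that draws $i\in[M]$ uniformly and returns $\tau_i$. On a pairwise close family $\mathcal K$ it has at most $1+\max_{\mathcal K}\tau_i-\min_{\mathcal K}\tau_i$ outputs. Since $\max_{\mathcal K}\tau_i\leqslant\min_{\mathcal K}\tau_{i+1}$, these differences sum to at most $T$. Its spread is thus at most $1+T/M$.

Apply Lemma 4 $j$ times, with parameter $i^2M$ in the $i$-th application. The final length is

$$R=2^jM\Big(1+4\sum_{i=1}^ji^22^{-i}\Big)\leqslant25\cdot2^jM,$$

so $6R-5\leqslant r$. The factors $1+1/(i^2M)$ have product at most $e^{2/M}$. Since $1+\log(4x)\leqslant4\max\{1,\log x\}$, the $j$-fold iterate of $T\mapsto1+\lfloor\log T\rfloor$ at $n$ is at most $4\log^{(j)}n$. Proposition 3 gives the claim. ■

We can now state the main result.

**Theorem 3** *For randomized algorithms with unlimited running time against an oblivious adversary, the following hold.*

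*(i) For all $r\geqslant256$ and all $n$,*

$$\tfrac1{13}\sqrt{\log^{(\lceil\log r\rceil)}n}\ \leqslant\ \rho_r(n)\ \leqslant\ 37\log^{(\lfloor\log r\rfloor-8)}n.$$

*(ii) For large $n$ and $1/\log n\leqslant\epsilon\leqslant1$, the least $r$ with $\rho_r(n)\leqslant1+\epsilon$ is $\Theta(2^{\log^*n}/\epsilon)$, with absolute constants.*

*The upper bounds also hold on weighted instances, and the one in (ii) holds for every $\epsilon\in(0,1]$.*

**Proof.** For (i), use Theorem 1(i), and Theorem 2 with $M=1$ and $j=\lfloor\log r\rfloor-8$.

For the upper bound in (ii), take $j=\log^*n$ and $M=\lceil12/\epsilon\rceil$. The ratio is at most $e^{6/M}\leqslant1+\epsilon$. The lower bound for $\epsilon\leqslant1/8$ is Theorem 1(ii). For larger $\epsilon$, Theorem 1(i) shows that any constant ratio requires $\log r\geqslant\log^*n-O(1)$. ■

### 4.3. *Some remarks about* `TAKE-FROM-SNAPSHOT`

The algorithm solves its snapshots exactly, but they can also be solved by the off-line greedy algorithm. Divide the weight of each greedy set equally among the elements it newly covers. Chvátal [9] showed that the elements of any nonempty set $S$ then receive at most $(1+\ln|S|)w(S)$ in total. The greedy sets meeting $U$ are paid for by elements of $\Gamma_1(U)$. So if all sets have size at most $\Delta$, inequality (3) holds with an additional factor $1+\ln\Delta$.

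**Corollary 1** *For every $j\geqslant0$, a randomized polynomial-time algorithm in $\mathcal M_{150\cdot2^j}$ has ratio at most $37(1+\ln\Delta)\log^{(j)}n$ on weighted instances with sets of size at most $\Delta$.*

Randomization is not needed for the iterated logarithms. Fix all random choices in Theorem 2, with $M=1$. The first selector has at most $T$ outputs, and each application of Lemma 4 at most doubles their number. This gives a deterministic algorithm in $\mathcal M_{150\cdot2^j}$, with unlimited running time, of ratio at most $2^{j+2}\log^{(j)}n$.

At the radius of Theorem 3(ii), one algorithm can be both deterministic and efficient. Its guarantee is nearly the best possible in polynomial time, since off-line approximation within $(1-\delta)\ln n$ is **NP**-hard for every $\delta>0$ [11].

**Proposition 4** *Fix $\epsilon\in(0,1]$. Given bounds $n$ on the number of elements and $\Delta$ on the set sizes, a deterministic polynomial-time algorithm achieves ratio $(1+\epsilon)(1+\ln\Delta)$ on weighted instances with radius $O(2^{\log^*n}/\epsilon)$.*

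**Proof.** Take $j$ and $M$ as in Theorem 3(ii). Replace $\mathcal F_p$ by an optimum fractional cover $y^p$ of $C_p$. When $x$ chooses $p$, raise $y_S$ to at least $y^p_S$ for every $S\ni x$. The exchange argument for (3) applies unchanged.

The selector has $M(2M)^j(j!)^2=O_\epsilon(n)$ equally likely outcomes. Run them all and average. This deterministically produces a fractional cover $y$ of weight $w(y)\leqslant(1+\epsilon)k^*$. The value $y_S$ is final once all elements of $S$ have been processed.

When $\sigma$ arrives, feed all new elements of $\Gamma_2(\sigma)$ to this fractional algorithm. This increases the radius by 4 and makes $y_S$ final for every set meeting $\Gamma_1(\sigma)$.

We round by conditional expectations. Using the final values, put $\pi_S=\min\{1,y_S\ln\Delta\}$. Let $\mu(x)$ be the least weight of a set containing $x$, and define

$$\Phi=\sum_Sw(S)\pi_S+\sum_x\mu(x)\prod_{S\ni x}(1-\pi_S).$$

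Each product is at most $1/\Delta$, and $\sum_x\mu(x)\leqslant\sum_x\sum_{S\ni x}w(S)y_S\leqslant\Delta w(y)$. Hence $\Phi\leqslant(1+\ln\Delta)w(y)$.

On the arrival of $\sigma$, fix each undecided $\pi_S$ with $\sigma\in S$ to 0 or 1, in turn, without increasing $\Phi$. This is possible because $\Phi$ is affine in $\pi_S$. The coefficient is known, because it involves only sets that meet $S$. Take the sets fixed to 1. If $\sigma$ is still uncovered, take a lightest set containing it. The total weight taken is at most the final value of $\Phi$. ■

## 5. Discussion

The polynomial ratios found in [3] persist for exactly one more step of look-ahead. For large radii, each doubling of the radius applies one more logarithm to the ratio, up to a bounded shift in the number of logarithms. Radius $\Theta(2^{\log^*n})$ is both necessary and sufficient for a randomized algorithm to be constant-competitive.

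Proposition 3 extends to covering integer programs with nonnegative coefficients and costs. Constraints play the role of elements, and two are adjacent if they share a variable. An arriving constraint raises its variables to at least their values in an optimum solution of its snapshot. The analogue of (3) follows from the same exchange: set the variables of $U$ to zero, then raise the variables of $\Gamma_1(U)$ to at least their values in the global optimum.

The upper bounds also apply to weighted dominating set and weighted vertex cover in the online-LOCAL model [1]. There, vertices are presented one by one, and each must at once be accepted or rejected. When a vertex is presented, feed the elements that it covers to `TAKE-FROM-SNAPSHOT`. The algorithm only takes sets containing the current element, so the status of the vertex is then final. With unlimited computation and an oblivious adversary, both problems therefore admit expected ratio $1+\epsilon$ at radius $O(2^{\log^*n}/\epsilon)$ on all $n$-vertex graphs. Distributed algorithms need radius $\Omega(\log n/\epsilon)$ for small $\epsilon$ [8].

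Two questions remain open. We do not know whether a deterministic algorithm can achieve a constant ratio with radius $O(2^{\log^*n})$. We have also not determined the exact order of $\rho_r(n)$ for any fixed $r\geqslant4$.
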